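# Power-law relaxation and a cascade of resonances in the "multifractal" Rosenzweig-Porter model

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study the real symmetric Rosenzweig-Porter (RP) ensemble of size $N$ whose hopping amplitudes follow a large-deviation law with a concave function $F$. We work in the part of the weakly ergodic phase where the survival probability is predicted to be a stretched exponential with exponent $0<\kappa<1$. We prove a lower bound that excludes this law at long times, and a matching upper bound. Averaged over disorder and over times up to $T$, with no energy filter, the survival probability of a site is $T^{-\kappa(1+\kappa)/(2+\kappa)+o(1)}$ when $T\to\infty$ in units of the inverse bandwidth and $T=N^{o(1)}$. For $T=N^\tau$, including $\tau=\infty$, we express its exact exponent through $F$. For the log-normal ensemble we find the saturation exponent in closed form. On the line that models the random regular graph, it has infinitely many kinks, which accumulate at the tricritical point.**

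## 1 Introduction

Random matrices with a preferred basis are among the few settings in which slow quantum relaxation can be treated analytically. The Gaussian RP ensemble already has a fractal phase [2]. Ensembles with Lévy [3,4] or log-normal [5] hopping were introduced to come closer to hierarchical graphs and many-body Hilbert spaces.

Khaymovich and Kravtsov [1] placed these ensembles in one "multifractal" family. From the Wigner-Weisskopf approximation they obtained the averaged survival probability
$$R(t)\approx \exp[-(E_0t)^\kappa],\qquad 1\lesssim E_0t\lesssim(\ln N)^{1/\kappa},\tag{1}$$
followed by saturation. They predicted this law in parts of both the multifractal and the weakly ergodic phases. The latter contains the ensembles that they associate with extended states on the random regular graph (RRG).

Lunkin and Tikhonov [6] later treated Lévy hopping with dominant diagonal disorder by a cavity calculation. In a narrow energy window they again found a stretched exponential, with exponent $(1+\kappa)/2$. The closest rigorous results concern Lévy matrices [7]. For tail index between 1 and 2, eigenvectors at bounded energies are delocalized away from finitely many exceptional energies [8,9], while the extreme eigenvalues are set by the largest entries [10]. These results do not cover the energies in between, which turn out to control the decay.

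In this paper we determine how far Eq. (1) can be improved in the weakly ergodic phase. No choice of stretch exponent makes it correct at long times. Pairs of sites joined by a very strong bond, which we call dimers, enforce a power-law lower bound, and we prove that its exponent is sharp.

### 1.1 The model

Let $H$ be a real symmetric $N\times N$ matrix with independent entries on and above the diagonal. The diagonal entries are uniform on $[-W/2,W/2]$, with $W$ fixed. Each off-diagonal entry is $\pm N^{-g/2}$, with an independent fair sign, where $g$ has density proportional to $N^{F(g)}$.

We assume that $F:\mathbb R\to\mathbb R$ is concave, $\max F=0$ and $F(\pm\infty)=-\infty$. Let $2\tau^*$ be the smaller root of $F=-1$, and suppose that $F$ is differentiable there. Throughout the paper,
$$\tau^*<0,\qquad \kappa:=2F'(2\tau^*)-1\in(0,1).\tag{2}$$
This is the weakly ergodic, stretch-exponential phase of [1].

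Define $E_0$ by $N\,\mathbb P(|H_{12}|>E_0)=1$, so that $E_0=N^{-\tau^*+o(1)}$. **From now on $H$ is divided by $E_0$.** We study
$$R(t)=\mathbb E\,\big|(e^{-itH})_{11}\big|^2,\qquad \bar R(T)=\frac1T\int_0^TR(t)\,dt .$$
The limit $\bar R(\infty)$ is the inverse participation ratio (IPR), averaged over all eigenstates and over disorder.

### 1.2 The relaxation law

Put
$$s(y)=1+F(2\tau^*+2y),\qquad \phi(x)=-s(-x).$$
A site has on average about $N^{s(y)}$ bonds of size $N^{-y}$. A fraction $N^{-\phi(x)}$ of the sites lie in dimers of energy $N^x$. Define
$$\Omega(x,\tau)=\sup\big\{k[s(y)-x-y]:\ k\in\{1,2,\dots\},\ y\ge0,\ ks(y)\le1,\ ky+(k-1)x\le\tau\big\},\tag{3}$$
$$\Phi(\tau)=\sup_{x\ge0}\ \min\{\phi(x),\Omega(x,\tau)\}.\tag{4}$$

**Theorem 1.** *Under the assumptions of Sec. 1.1, the following hold as $N\to\infty$.*

*(a) Short times. If $T\to\infty$ and $\ln T=o(\ln N)$, then*
$$\bar R(T)=T^{-\nu+o(1)},\qquad \nu=\frac{\kappa(1+\kappa)}{2+\kappa}<\frac23 .$$

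*(b) Polynomial times. For every fixed $\tau\in(0,\infty]$,*
$$\bar R(N^\tau)=N^{-\Phi(\tau)+o(1)},\qquad 0<\Phi(\tau)\le\frac{\kappa}{1+\kappa}<\frac12 .$$

A stretched exponential would give $\bar R(T)=O(1/T)$. Part (a) therefore contradicts Eq. (1) inside its stated time window. Since $T$ may grow arbitrarily slowly, part (a) also covers the limit in which $N\to\infty$ is taken first.

Equation (3) counts resonances, in the spirit of Levitov [11]. A path of $k$ bonds of size $N^{-y}$ couples two dimers of energy $N^x$ with amplitude $N^{-ky-(k-1)x}$. The last constraint in (3) says that this coupling has had time to act. The preceding one says that the paths do not outnumber the sites. A dimer finds a resonant partner when $\Omega>\phi$. The proofs do not assume this picture.

### 1.3 A cascade near the tricritical point

For the log-normal ensemble, $F(g)=-(g-\gamma)^2/(4p\gamma)$. Condition (2) reads $1/p<\gamma<\min(4p,4/p)$.

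**Theorem 2.** *In this region put $a=\sqrt{p\gamma}/2$ and $K=\lceil 4/(4-p\gamma)\rceil$. Then $\bar R(\infty)=N^{-D+o(1)}$, where*
$$D=X^2-1,\qquad X=\sqrt{a^2K^2+2+2a\sqrt{K(K-1)}}-aK .$$
*Paths with fewer than $K$ steps give a strictly smaller value in (4). The exponent $D$ has a kink on each line $p\gamma=4(k-1)/k$, $k\ge2$. Finally, $\Phi(\tau)=D$ exactly when $\tau\ge\tau_s$, where $\tau_s=1-D-2a(X-1)>1/2$.*

Saturation thus takes longer than $N^{1/2}$. On the RRG line $p=1$, the kinks lie at $\gamma=2,\,8/3,\,3,\dots$ and accumulate at the tricritical point $\gamma=4$. Some values on this line are:

| $\gamma$ | $\kappa$ | $\nu$ | $K$ | $D$ |
|---|---|---|---|---|
| 1.5 | 0.633 | 0.393 | 2 | 0.129 |
| 2 | 0.414 | 0.243 | 2 | 0.072 |
| 3 | 0.155 | 0.083 | 4 | 0.016 |
| 3.6 | 0.054 | 0.028 | 10 | 0.0025 |

Section 2 collects elementary estimates, and Sec. 3 proves the upper bound on $\bar R$. Section 4 gives a general criterion for survival, which Sec. 5 verifies to obtain the lower bound. Appendix A solves the variational problem for the log-normal ensemble.

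## 2 Time averages and strong bonds

Put $\alpha=1+\kappa$. The function $s$ is concave, with $s(0)=0$ and $s'(0)=\alpha$, so $s(y)\le\alpha y$. This gives $\Phi\le\kappa/\alpha$. Taking $k=1$ and $0<x\ll y\ll1$ gives $\Phi>0$.

We prove both parts of Theorem 1 together, using a large parameter $\Lambda$.

- In the *polynomial case*, $\Lambda=N$.
- In the *short-time case*, $\Lambda=T$ and $\tau=1$. We replace $s(y)$ by $\alpha y$ and omit the constraint $ks(y)\le1$. Then $\Omega(x,1)=\kappa-x$, attained at $k=y=1$, and hence $\Phi(1)=\nu$.

In both cases the claim is $\bar R(\Lambda^\tau)=\Lambda^{-\Phi(\tau)+o(1)}$.

Constants $c,C>0$ do not depend on $N$. A quantity is *negligible* if it is $O(\Lambda^{-M})$ for every $M$, and an event is negligible if its probability is. We write $\xi\prec\zeta$ if $\{\xi>\Lambda^\epsilon\zeta\}$ is negligible for every $\epsilon>0$. Basis vectors are $e_i$, coordinate projections are $1_S$, and $\|\cdot\|$ is the Euclidean or operator norm.

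**The hopping law.** Let $n(h)=N\mathbb P(|H_{12}|>h)$ and $d(h)=n(h)-n(2h)$. We use three properties.

- **(H1)** $n(h)\le Ch^{-\alpha_N}$ for all $h>0$, where $\alpha_N\to\alpha$. Hence $N\mathbb E[H_{12}^2;|H_{12}|\le h]\le Ch^{2-\alpha_N}$.
- **(H2)** $d(\Lambda^{-y})=\Lambda^{s(y)+o(1)}$ uniformly for bounded $y$, and $n(\Lambda^x)=\Lambda^{-\phi(x)+o(1)}$ for fixed $x\ge0$.
- **(H3)** For fixed $M$, the density of $|H_{12}|$ on $[\Lambda^{-M},\Lambda^M]$ changes by a bounded factor when its argument changes by a factor of at most 3.

To check them, let $\rho$ be $N$ times the density of $\ln|H_{12}|$. Then $\rho(u)=N^{1+o(1)}N^{F(g_N-2u/\ln N)}$, where $g_N\to2\tau^*$ and the prefactor does not depend on $u$. So $\ln\rho$ is concave. Its slopes are bounded for $|u|=O(\ln N)$ and equal $-\alpha+o(1)$ for $|u|=o(\ln N)$. The normalization $n(1)=1$ gives $\rho(0)\to\alpha$. All three properties follow, using the tangent to $\ln\rho$ at $0$ for (H1). Note also that $|H_{ii}|\le1$ for large $N$, since $E_0\to\infty$.

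**Time averages.** Let $\mu_i$ be the spectral measure of $H$ at $e_i$, and let $G(z)=(H-z)^{-1}$. For any partition of $\mathbb R$ into intervals $J$ of length $\eta$,
$$\bar R(1/\eta)\asymp\mathbb E\sum_J\mu_1(J)^2\asymp\mathbb E\,\eta\int(\operatorname{Im}G_{11}(u+i\eta))^2du,\tag{5}$$
with absolute constants. Indeed, the two outer expressions are bounded above and below by integrals $\mathbb E\iint w((u-v)/\eta)\,d\mu_1(u)d\mu_1(v)$ with $c1_{|t|\le1}\le w(t)\le C/(1+t^2)$. For the first, squeeze the indicator of $[-1/\eta,1/\eta]$ between two triangle functions. For the last, $w$ is a Lorentzian. Every such integral is comparable to the middle expression. In particular,
$$\bar R(T')\le C\bar R(T)\qquad(T\le T'\le\infty).\tag{6}$$

**Moments.** Let $U$ be a symmetric matrix with zero diagonal and i.i.d. symmetrically distributed entries above it. If $|U_{12}|\le v$ and $N\mathbb EU_{12}^2\le v^2$, then
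$$\mathbb E\,N^{-1}\operatorname{tr}U^{2r}\le C_rv^{2r}.\tag{7}$$
This holds because a contributing closed walk uses each edge at least twice. If it has $q$ distinct edges, it has at most $q+1$ vertices and weight at most $v^{2r}N^{-q}$.

**Strong bonds.** Let $L$ be a fixed positive power of $\Lambda$. Call a bond *strong* if $|H_{ij}|>L$, and let $S$ be the set of endpoints of strong bonds. Form $A$ from $H$ by replacing each strong entry by an independent copy of $H_{12}$ conditioned on $|H_{12}|\le L$. Write $H=A+B$.

The matrix $B$ is supported on $S\times S$. The strong bonds form an Erdős–Rényi graph with edge probability $n(L)/N$, independent of $A$. By (H1) and the bound on the diagonal, (7) holds for $A$ with $v=CL$. Since $\operatorname{rank}B\le|S|$, for each $\epsilon>0$ we get
$$\mathbb E\,\mu_1(\{|u|>\Lambda^\epsilon L\})\le Cn(L).\tag{8}$$
In the polynomial case, (7) also gives $\|A\|\prec L$.

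## 3 Spreading of states and the upper bound

Fix $(k,x,y)$ satisfying the constraints in (3), with $x>0$ and $s(y)>x+y$. In the short-time case take the optimal triple, for which $k=1$. Put
$$L=\Lambda^x,\qquad h=\Lambda^{-y},\qquad d=d(h),\qquad \eta=h(h/L)^{k-1}\ge\Lambda^{-\tau}.$$
We shall prove, for every sufficiently small $\epsilon>0$, that
$$\bar R(1/\eta)\le Cn(L)+C\Lambda^{(4k+1)\epsilon}\Big(\frac{L}{hd}\Big)^k.\tag{9}$$
By (6) and (H2), optimizing over the triple then gives the upper bound in Theorem 1.

For a real vector define $\Theta(\psi)=\sum_i\min(1,\psi_i^2)$. The function $\sqrt\Theta$ is 1-Lipschitz. By (H3),
$$\mathbb E\big[1-|\cos tH_{12}|;\ h<|H_{12}|\le2h\big]\ge c\,(d/N)\min(1,t^2h^2).$$
The same holds for $A_{12}$. Hence, if $v$ has independent entries with either law,
$$\big|\mathbb E\,e^{i\langle v,\psi\rangle/h}\big|\le\exp[-c\,(d/N)\,\Theta(\psi)].\tag{10}$$

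### 3.1 Spreading of an arbitrary vector

The next lemma is needed only for $k\ge2$. It uses a net of sparse vectors, a device familiar from smallest singular value estimates [12].

**Lemma 3.** *In the polynomial case, fix $M$ and a small $\epsilon>0$. Outside a negligible event, every real $\psi$ with $\|\psi\|\le N^M$ and $\Theta(\psi)\ge1$ satisfies*
$$\Theta(H\psi/h)+\Theta(L\psi/h)\ge N^{-\epsilon}\min\{d\,\Theta(\psi),N\}.$$
*The same holds for the minor $H'$ obtained by deleting site 1.*

*Proof.* Suppose that $\psi$ violates the inequality. Its right side is at least 1; let $m$ be its ceiling. Round every entry of $\psi$ towards zero to a multiple of $h/L$, and call the result $\varphi$. Then $\varphi$ has at most $m$ nonzero entries, and $\|\psi-\varphi\|^2\le mh^2/L^2$.

Since $dh^2\le C$, this error is $o(\Theta(\psi))$, so $\Theta(\varphi)\ge\Theta(\psi)/2$. The rows of $H$ and $A$ agree outside $S$, and $\|A\|\prec L$. Outside a negligible event that does not depend on $\psi$, we therefore have
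$$\min\{d\,\Theta(\varphi),N\}\ge N^\epsilon m/4,\qquad \Theta(1_{S^c}A\varphi/h)\le N^{\epsilon/2}m.\tag{11}$$

Condition on $S$. We may assume $|S|\le N/4$. Fix $m$ and a vector $\varphi$ of this form satisfying the first inequality in (11). The variables $(A\varphi)_i$ with $i\notin S\cup\operatorname{supp}\varphi$ are independent, and there are at least $N/2$ of them.

By (10) and $\min(1,t^2)\ge(1-\cos t)/2$, their contribution to $\Theta(A\varphi/h)$ has mean at least $cN^\epsilon m$. By Chernoff's bound, the second inequality in (11) has probability at most $e^{-cN^\epsilon m}$. There are at most $N^{Cm}$ choices of $\varphi$, so a union bound over $\varphi$ and $m$ finishes the proof. The argument for $H'$ is identical. ∎

### 3.2 The weight of a spectral window

Let $J$ have length $\eta$ and centre $u$, with $|u|\le2\Lambda^\epsilon L$. Let $P$ be the spectral projection of $H'$ onto $J$, and let $r$ be its rank. Let $v=(H_{1j})_{j\ne1}$, which is independent of $H'$. As in [13,8], the Schur complement formula gives
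$$\mu_1(J)\le2\eta\operatorname{Im}G_{11}(u+i\eta)\le4\eta^2/\|Pv\|^2.\tag{12}$$

Set $r_0=\Lambda^{4k\epsilon}N/d^k$. Since $d^k\le N\Lambda^{o(1)}$, we have $r_0\ge\Lambda^{3\epsilon}$.

Suppose that $r\ge r_0$. Put $\psi=\sqrt{r_0/r}\,P\zeta$, where $\zeta$ is an independent standard Gaussian vector. Its entries have variances at most 1, which sum to $r_0$, so $\mathbb E_\zeta\Theta(\psi)\ge cr_0$. By Gaussian concentration, with probability at least $1-Ce^{-cr_0}$,
$$\|\psi\|^2\le2r_0,\qquad \Theta(\psi)\ge cr_0 .$$

Let $\psi_j=(L/h)^j\psi$. For $0\le j\le k-2$, the bound $\|(H'-u)\psi\|\le\eta\|\psi\|$ gives
$$\|H'\psi_j/h-(u/L)\psi_{j+1}\|\le\|\psi\|.$$
Lemma 3 therefore yields
$$9N^{2\epsilon}\Theta(\psi_{j+1})+4r_0\ge N^{-\epsilon}\min\{d\,\Theta(\psi_j),N\}.$$
Here $\Theta(\psi_j)\ge cr_0$ and $d$ is a positive power of $N$. For small $\epsilon$, the term $4r_0$ is thus less than half the right side, and
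$$\Theta(\psi_{j+1})\ge N^{-4\epsilon}\min\{d\,\Theta(\psi_j),N\}.$$
Since $\psi_{k-1}=h\psi/\eta$, iteration gives
$$(d/N)\,\Theta(h\psi/\eta)\ge c\Lambda^{-4(k-1)\epsilon}\min\{\Lambda^{4k\epsilon},d\}\ge\Lambda^\epsilon .$$
For $k=1$ this holds without iteration. Now (10) implies
$$\mathbb E_v\exp\Big[-\frac{r_0\|Pv\|^2}{2r\eta^2}\Big]=\mathbb E_\zeta\mathbb E_v\,e^{i\langle v,\psi\rangle/\eta}\le Ce^{-c\Lambda^\epsilon}.$$
Outside a negligible event, we obtain $\|Pv\|^2\ge\eta^2r/r_0$, and then $\mu_1(J)\le4r_0/r$ by (12).

Let $n_J=\sum_i\mu_i(J)$ be the number of eigenvalues of $H$ in $J$. Interlacing gives $n_J\le r+1$. Thus $n_J\mu_1(J)\le8r_0$ outside a negligible event; for $r<r_0$ this is trivial. Exchangeability of the sites gives
$$\mathbb E\mu_1(J)^2\le8r_0\,\mathbb E[\mu_1(J)/n_J;\ n_J\ge1]+\text{negligible}\le C\Lambda^{4k\epsilon}d^{-k}.$$
At most $C\Lambda^\epsilon(L/h)^k$ windows meet $[-\Lambda^\epsilon L,\Lambda^\epsilon L]$. Summing over them, and using (8) for the rest, proves (9) through (5).

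## 4 Averaging over strong bonds

The lower bound uses a variant of the fractional-moment method [14]. The diagonal disorder is too weak to average over. We average instead over the overall scale of a cluster of strong bonds. This perturbation has no definite sign, so the usual weak-$L^1$ estimate needs a substitute.

**Lemma 4.** *Let $H_0,\beta$ be real symmetric, with $\beta=P\beta P$ for a coordinate projection $P$ of rank at most $m$. For $\operatorname{Im}z=\eta>0$ put*
$$G_\lambda=(H_0+\lambda\beta-z)^{-1},\qquad \sigma_\lambda=(1+\|PH_0G_\lambda\|)/|z| .$$
*For every $t>0$, the set of $\lambda\in[1,2]$ with $\|PG_\lambda\|\ge\max(t,4\sigma_\lambda)$ has Lebesgue measure at most $C_m\sigma_0/t$.*

*Proof.* The identity $zPG_0=PH_0G_0-P$ and the symmetry of $G_0$ give $\|G_0P\|=\|G_0^*P\|\le\sigma_0$.

For each $\lambda$ in the set, choose a unit vector $\xi$ with $\|PG_\lambda\xi\|=\|PG_\lambda\|$. Put $\varphi=PG_\lambda\xi$ and $\chi=\lambda\beta\varphi$. Applying $P$ and $G_0$ to $(H_0-z)G_\lambda\xi+\chi=\xi$ gives
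$$\|\chi-z\varphi\|\le|z|\,\|\varphi\|/4,\qquad G_\lambda\xi=G_0\xi-G_0\chi,\qquad \|G_0\chi\|\le2/\eta .$$
For two such values $\lambda_1,\lambda_2$, the identity $G_0-G_0^*=2i\eta G_0^*G_0$ yields
$$\begin{aligned}(\lambda_2/\lambda_1-1)\langle\varphi_2,\chi_1\rangle&=\langle\chi_2,\varphi_1\rangle-\langle\varphi_2,\chi_1\rangle\\&=\langle G_0^*\chi_2,\xi_1\rangle-\langle\xi_2,G_0^*\chi_1\rangle-2i\eta\langle G_0\chi_2,G_0\chi_1\rangle .\end{aligned}$$
The last line has modulus at most $\frac54|z|\sigma_0(5\|\varphi_2\|+\|\varphi_1\|)$.

Suppose that the unit vectors along $\varphi_1$ and $\varphi_2$ are within distance $1/4$. Then $|\langle\varphi_2,\chi_1\rangle|\ge|z|\|\varphi_1\|\|\varphi_2\|/2$, and so $|\lambda_1-\lambda_2|\le30\sigma_0/t$. Covering the unit sphere of $\mathbb C^m$ by finitely many sets of diameter $1/4$ completes the proof. ∎

For $0<\theta\le1$ define
$$\|f\|_\theta=\inf_{f=f'+f''}\big(\|f'\|_1+\theta^{-1/2}\|f''\|\big),\qquad \ell=1+\ln(1/\theta).$$
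Large amplitudes will be charged in $\ell^1$ and small ones in $\ell^2$.

**Proposition 5.** *Let $A$ be a deterministic real symmetric matrix, and let $S$ be a disjoint union of clusters $\mathcal C$ of at most $m$ sites. Let $B=\sum\lambda_{\mathcal C}\beta_{\mathcal C}$, where each $\beta_{\mathcal C}$ is deterministic, real symmetric and supported on $\mathcal C\times\mathcal C$. Suppose that the $\lambda_{\mathcal C}\in[1,2]$ are independent, with densities at most $\varrho$. Assume that*
$$\|A\|\le\delta E,\qquad \sum_{k\ge1}E^{-k}\|1_SA^ke_i\|_\theta\le\delta\quad\text{for all }i\in S,\tag{13}$$
*and that $\delta\ell\le c(m,\varrho)$. Put $I=[E,17E)$, $\eta=\theta E$ and $G=(A+B-u-i\eta)^{-1}$. Then, for $i\in\mathcal C$ and every measurable $\mathcal J\subset I$ that depends only on the variables of the other clusters,*
$$\mathbb E\int_{\mathcal J}\|Ge_i\|\,du\le C(m,\varrho)\,\ell\,\big(\mathbb E|\mathcal J|/E+\ell\delta\big).$$

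*Proof.* Write $z=u+i\eta$ and $[f]=E^{-1}\mathbb E\int_I\|f\|\,du$. Let $Z$ be the maximum of $[GAe_j]$ over $j\in S$ and over all matrices obtained by omitting some terms of $B$. It is finite. The estimates below apply to each of these matrices.

Suppose that the term of $\mathcal C$ is present, and let $G^0$ be the resolvent without it. Apply Lemma 4 with $P=1_{\mathcal C}$, noting that $PH_0=PA$. Integrate its tail bound over $0<t\le1/\eta$. Since $\sigma_0\eta\ge\theta/18$, we get
$$|z|\,\mathbb E_{\lambda_{\mathcal C}}\|Ge_i\|\le C\ell\Big(1+\sum_{j\in\mathcal C}\big(\|G^0Ae_j\|+\mathbb E_{\lambda_{\mathcal C}}\|GAe_j\|\big)\Big).$$
Consequently,
$$\mathbb E\int_{\mathcal J}\|Ge_i\|\,du\le C\ell\,(\mathbb E|\mathcal J|/E+Z).\tag{14}$$

It remains to bound $Z$. The identity $GB=1+zG-GA$ and (14) give $[GBe_i]\le C\ell(1+Z)$. This is trivially true when $Be_i=0$.

For deterministic $f$, the spectral theorem gives $\int_{\mathbb R}\|Gf\|^2du=\pi\|f\|^2/\eta$. The same identity for $GB$ and the Cauchy–Schwarz inequality then give $[GBf]\le C\theta^{-1/2}\|f\|$. Combining the two bounds,
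$$[GBf]\le C\ell(1+Z)\|f\|_\theta .$$
Finally, the resolvent identity and the Neumann series give
$$GAe_j=-\sum_{k\ge1}z^{-k}\big(A^ke_j-GB\,1_SA^ke_j\big).$$
Since $|z|\ge E$, condition (13) implies $Z\le C\delta+C\ell\delta(1+Z)$. Hence $Z\le C\ell\delta$, and (14) proves the claim. ∎

## 5 Counting resonances and the lower bound

Fix $x$ with $\phi(x)>\Phi(\tau)$. By (4),
$$\Omega(x,\tau)\le\Phi(\tau)<\phi(x).\tag{15}$$
In the short-time case put $b=\tau+x$. In the polynomial case require also $\phi(x)<1$, and put $b=\min\{\tau+x,\,1-\phi(x)\}$. Set
$$E=\Lambda^x,\qquad \theta=1/\lceil\Lambda^b\rceil,\qquad \eta=\theta E,\qquad L=E\Lambda^{-2\epsilon}.$$
Here $\epsilon>0$ is small enough that $\phi(x-2\epsilon)>\Phi(\tau)+\epsilon$. We use the decomposition $H=A+B$ of Sec. 2 with this $L$.

### 5.1 Paths of every order

Let $\omega(t)=\min(|t|,t^2/\theta)$. It satisfies $\omega(t_1+\dots+t_q)\le q^2\sum_l\omega(t_l)$.

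**Lemma 6.** *For fixed $k$ and $i$, we have $\sum_j\omega\big((A^k)_{ji}/E^k\big)\prec\Lambda^{\Phi(\tau)}$.*

*Proof.* Take a dyadic $h_0\asymp\Lambda^{-M_0}$, with $M_0$ a large constant. Split $A$ into $O(\ln\Lambda)$ matrices:

- a top part, containing the diagonal and the entries of modulus above 1;
- dyadic shells $h<|A_{ij}|\le2h$, with $h_0\le h\le1/2$;
- a remainder, containing the entries of modulus at most $h_0$.

Write $\bar d=\max(1,d(h))$. The three types satisfy (7) with $v=CL$, $v=Ch\sqrt{\bar d}$ and $v=Ch_0^{1-\alpha_N/2}$, respectively. All these values are at most $E$.

There are only $O((\ln\Lambda)^k)$ products of $k$ such matrices. It therefore suffices to treat one vector $f=E^{-k}U_k\cdots U_1e_i$, uniformly in the choice of factors. Exchangeability and Hölder's inequality for Schatten norms give
$$\mathbb E\|U_k\cdots U_1e_i\|^{2r}\le\prod_l\big(\mathbb E N^{-1}\operatorname{tr}U_l^{2rk}\big)^{1/k}.$$
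Thus $\|f\|\prec\prod_l(v_l/E)$. If the remainder occurs, this gives $\|f\|^2/\theta\prec1$ for large $M_0$, and we are done.

Otherwise, count the walks from $i$ whose $l$-th step is a nonzero entry of $U_l$. Their number is $\prec\prod\bar d_l$, with $\bar d=1$ for the top part. To bound its $r$-th moment, enumerate $r$ walks step by step. A step to a new vertex uses a new edge and contributes at most $C\bar d_l$ in expectation. A step to a visited vertex has at most $kr+1$ choices. This bounds $\|f\|_1$.

Write $h_l=\Lambda^{-y_l}$ for the shells. Top factors, and shells with $s(y_l)\le0$, contribute at most $\Lambda^{o(1)}$ to both norm bounds and can be dropped. If no factor remains, then $\|f\|_1\prec1$. Otherwise let $q$ factors remain, and let $y$ be the mean of their $y_l$. Concavity of $s$ gives
$$\sum_j\omega(f_j)\le\min\{\|f\|_1,\|f\|^2/\theta\}\prec\Lambda^{w(y)},\qquad w(y)=q[s(y)-x-y]-[q(x+y)-b]_+ .$$

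We claim that $w(y)\le\Phi(\tau)$ for all $y\ge0$. The slopes of $s$ are at most $\alpha<2$ there, so $w$ decreases wherever $q(x+y)>b$. Since $w(0)<0$, it suffices to consider $q(x+y)\le b$. The time constraint in (3) then holds.

In the polynomial case, suppose that $qs(y)>1$. Some smaller $y'\ge0$ has $qs(y')=1$, which gives $\Omega(x,\tau)\ge1-b\ge\phi(x)$. This contradicts (15). So $(q,y)$ is admissible, and $w(y)\le\Omega(x,\tau)\le\Phi(\tau)$. ∎

### 5.2 Removal of exceptional clusters

Obtain $\tilde A$ from $A$ by setting to zero the eigenvalues of modulus above $E\Lambda^{-\epsilon}$. By (7), both $\mathbb E\operatorname{rank}(A-\tilde A)/N$ and $\mathbb E\|(A^k-\tilde A^k)e_i\|^2$ are negligible. Lemma 6 therefore holds for $\tilde A$.

Let $f=E^{-k}\tilde A^ke_i$, and condition on $A$. We have
$$\sum_{j\in S}\omega(f_j)\le\sum_{\{j,l\}\text{ strong}}\big(\omega(f_j)+\omega(f_l)\big).$$
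The right side is a sum of independent terms bounded by $2\Lambda^{-\epsilon}$. Its mean is at most $n(L)\sum_j\omega(f_j)\prec\Lambda^{-\epsilon}$. By Bernstein's inequality, the sum is $\prec\Lambda^{-\epsilon}$.

Splitting the entries of $f$ at modulus $\theta$ now gives $\|1_Sf\|_\theta\prec\Lambda^{-\epsilon/2}$. For $k$ beyond a large constant, use instead $\|1_Sf\|_\theta\le\theta^{-1/2}\Lambda^{-k\epsilon}$. Hence, for each fixed $i$, the inequalities (13) hold for $\tilde A$ with $\delta=\Lambda^{-\epsilon/3}$, outside a negligible event.

Take the clusters to be the components of the graph of strong bonds on $S$. Condition on this graph and on $A$. Write the vector of entries of $B$ on a cluster in polar coordinates, and condition on its direction.

The constraints $|B_{ij}+A_{ij}|>L$ restrict the radius to a half-line $(r_*,\infty)$, with $r_*>0$ almost surely. Condition also on the interval $(2^qr_*,2^{q+1}r_*]$ containing the radius. The block of $B$ is then $\lambda_{\mathcal C}\beta_{\mathcal C}$, with $\beta_{\mathcal C}$ fixed and independent variables $\lambda_{\mathcal C}\in(1,2]$. Write $\mathbb E'$ for the remaining expectation.

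Discard a cluster if any of the following holds:

- it has more than $m$ sites;
- an entry of $\beta_{\mathcal C}$ exceeds $\Lambda^m$ in modulus;
- one of its sites violates (13).

These conditions do not involve the $\lambda_{\mathcal C}$. On a retained cluster, each strong $|H_{ij}|$ varies by at most a factor of 3 as $\lambda_{\mathcal C}$ varies. By (H3), $\lambda_{\mathcal C}$ has a bounded conditional density. Shrinking $S$ preserves (13). So Proposition 5 applies to
$$\tilde H=\tilde A+\sum_{\text{retained}}\lambda_{\mathcal C}\beta_{\mathcal C}.$$

A site lies in a cluster of more than $m$ sites with probability at most $C_mn(L)^m$, by counting trees. The other two rules remove an expected fraction of at most $m\,n(\Lambda^m/2)$ of the sites, plus a negligible term. For any prescribed $M$, we can therefore fix $m$ so that
$$\mathbb E\operatorname{rank}(H-\tilde H)\le CN\Lambda^{-M}.\tag{16}$$

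### 5.3 Survival of dimers

Call a retained two-site cluster *marked* if the entry of $\beta_{\mathcal C}$ has modulus in $[2E,8E]$. An isolated strong bond with $5E<|H_{ij}|\le7E$ is marked unless it was discarded. By (H2) and (H3), for large $M$ a given site is marked with probability at least $\Lambda^{-\phi(x)+o(1)}$.

Let $i$ be marked, and use tildes for quantities belonging to $\tilde H$. Write $e_i=(f_++f_-)/\sqrt2$, where $f_\pm$ are unit eigenvectors of the dimer block with eigenvalues in $\pm[2E,16E]$. They are approximate eigenvectors of $\tilde H$, with error at most $\delta E$. Thus $f_+$ has spectral weight at most $\delta^2$ outside $I=[E,17E)$, and $f_-$ has weight at most $\delta^2$ inside it. It follows that
$$\tilde\mu_i(I)\ge1/4.\tag{17}$$

**Before saturation: $b=\tau+x$.** Put $q(u)=\|\tilde G(u+i\eta)e_i\|$, so that $\operatorname{Im}\tilde G_{ii}=\eta q^2$. Equation (17) gives $\eta\int_Iq^2\ge c$. Proposition 5 gives $\mathbb E'\int_Iq\le C\ell$. By Hölder's inequality,
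$$\mathbb E'\,\eta\int_I(\operatorname{Im}\tilde G_{ii})^2=\eta^3\,\mathbb E'\!\int_Iq^4\ge\frac{(\eta\,\mathbb E'\int_Iq^2)^3}{(\mathbb E'\int_Iq)^2}\ge\frac c{\ell^2}.$$

The matrix $G-\tilde G$ has norm at most $2/\eta$ and rank at most that of $H-\tilde H$. Hence (16) gives
$$\mathbb E\,\frac\eta N\sum_i\int_I|G_{ii}-\tilde G_{ii}|^2\,du\le C\Lambda^{-M}/\theta .$$
Take $M$ large. Since $\eta\le\Lambda^{-\tau}$ and $\ell=O(\ln\Lambda)$, Eqs. (5) and (6) yield $\bar R(\Lambda^\tau)\ge\Lambda^{-\phi(x)+o(1)}$.

**After saturation: $b=1-\phi(x)$.** Here $\Lambda=N$. With $M=3$, Eq. (16) gives $\mathbb P(H\ne\tilde H)=O(N^{-2})$. Also $|S|\prec Nn(L)$. Outside a negligible event, therefore, $\theta|S|\le N^{C_1\epsilon}$, with $C_1$ independent of $\epsilon$.

Put $Q=N^{(C_1+1)\epsilon}$, and divide $I$ into windows of length $\eta$. Omit from $\tilde H$ the block of the marked dimer containing $i$. The resulting matrix has at most $|S|$ eigenvalues in $I$, since $\|\tilde A\|<E$.

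Let $\mathcal J$ be the union of the windows containing more than $Q$ of these eigenvalues. It does not depend on the dimer's $\lambda_{\mathcal C}$, and $|\mathcal J|\le\eta|S|/Q\le EN^{-\epsilon}$. Each window satisfies $\tilde\mu_i(J)^{1/2}\le\sqrt2\int_J\|\tilde Ge_i\|du$. Proposition 5 thus gives
$$\mathbb E'\tilde\mu_i(\mathcal J)=o(1),\qquad \mathbb E'\sum_{J\subset I}\tilde\mu_i(J)^{1/2}\le C\ell .$$

The dimer block has rank two, so each window outside $\mathcal J$ contains at most $Q+4$ eigenvalues of $\tilde H$. Let $w_j$ be the masses of the atoms of $\tilde\mu_i$ in $I\setminus\mathcal J$. By (17) and the Cauchy–Schwarz inequality,
$$\mathbb E'\sum w_j\ge1/5,\qquad \mathbb E'\sum\sqrt{w_j}\le C\ell\sqrt Q .$$
Hölder's inequality gives $\mathbb E'\sum w_j^2\ge c/(\ell^2Q)$. The infinite-time average of the survival probability is the sum of the squared masses of all atoms. Hence
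$$\bar R(N^\tau)\ge c\bar R(\infty)\ge N^{-\phi(x)-(C_1+1)\epsilon+o(1)}.$$

In both cases let $\epsilon\downarrow0$ and then $\phi(x)\downarrow\Phi(\tau)$. Together with Sec. 3, this proves Theorem 1. ∎

## 6 Conclusions and Discussion

In the phase (2), the time-averaged survival probability is governed by dimers that have not yet found a resonant partner. At short times direct coupling suffices, and the exponent $\kappa$ of [1] determines a power law. At polynomial times the shape of $F$ matters, and longer paths can take over. For the log-normal ensemble, the path length needed at saturation diverges at the tricritical point.

The large saturation value is compatible with typical eigenstates being extended. The lower bound uses only a vanishing fraction of states, far in the spectral tail. For the same reason, our results do not exclude a stretched exponential after projection onto a bounded energy window.

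We have determined exponents of time averages, and not prefactors or pointwise asymptotics of $R(t)$. We make no claim about the multifractal phase or about the Anderson model on the RRG itself.

## Appendix A. Saturation exponent of the log-normal ensemble

We prove Theorem 2 by evaluating $D=\Phi(\infty)$. Here $1/2<a<1$ and $s(y)=1-(1-y/2a)^2$. Put
$$X=1+\frac x{2a},\quad Y=1-\frac y{2a},\quad a_k=\sqrt{1-1/k},\quad c_k=\sqrt{k(k+1)}-\sqrt{k(k-1)} .$$
Then $\phi=X^2-1$ and $s(y)-x-y=1+a^2-2aX-(Y-a)^2$. The constraint $ks(y)\le1$ becomes $|Y|\ge a_k$. The integer $K\ge2$ is characterized by $a_{K-1}<a\le a_K$.

Maximizing over $y$ at fixed $k$ gives
$$\Omega_k(X)=\begin{cases}k(1+a^2-2aX),&a\ge a_k,\\ 1-2a\big(kX-\sqrt{k(k-1)}\big),&a\le a_k.\end{cases}$$
Let $X_k>1$ solve $X^2-1=\Omega_k(X)$. Then $D=\sup_kX_k^2-1$, and
$$X_k=\begin{cases}\sqrt{(k+1)(1+ka^2)}-ak,&a\ge a_k,\\ \sqrt{a^2k^2+2+2a\sqrt{k(k-1)}}-ak,&a\le a_k.\end{cases}$$
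Both expressions equal $c_k$ at $a=a_k$. We compare consecutive orders.

**Orders below $K$.** The factor $1+a^2-2aX$ is positive at each root. Hence $X_1<\dots<X_{K-1}$.

**Orders $k\ge K$.** On $a\le a_k$, the root $X_k$ decreases with $a$, so $X_k\ge c_k$. Since $\Omega_{k+1}-\Omega_k=2a(c_k-X)$, we get $X_{k+1}\le X_k$. Equality holds at $a=a_k$.

**Orders $K-1$ and $K$.** We have $\Omega_K-\Omega_{K-1}=2a(q(a)-X)$, where
$$q(a)=Ka_K-\frac{K-2}{2a}-\frac{(K-1)a}2 ,$$
and the middle term is absent for $K=2$. On $[a_{K-1},a_K]$, the function $q$ is concave and $X_{K-1}$ is convex. At the left endpoint both equal $c_{K-1}$. At the right endpoint, $q=(1+a^2)/(2a)>X_{K-1}$. Thus $q>X_{K-1}$ on $(a_{K-1},a_K]$, which gives $X_K>X_{K-1}$.

This proves the formula for $D$ and the strict loss at lower orders. Differentiation gives
$$\frac{dX_K}{da}=-\frac{KX_K-\sqrt{K(K-1)}}{X_K+aK}<0 .$$
At $a=a_k$, the branches $K=k$ and $K=k+1$ have equal values and equal numerators, but different denominators. These are the kinks.

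It remains to find the saturation time. The supremum over $(k,x,y)$ in (3)–(4) is attained, because triples whose value exceeds a positive constant have bounded $k$, $x$ and $y$. By the comparisons above, every triple of value $D$ has $x=2a(X_K-1)$, $k\ge K$ and $Y=a_k$.

For such a triple $ks(y)=1$, and so $k(x+y)=1-D$. Its time constraint is exactly $\tau\ge1-D-x=\tau_s$. Finally, $x\le\phi(x)=D$, and monotonicity in $a$ gives
$$D\le\Big(\sqrt{3+\sqrt2}-1\Big)^2-1<0.22 .$$
Hence $\tau_s>1/2$. ∎
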